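# Random Variate Generation for Schur-Concave Orthomonotone Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider densities on the positive orthant of $\mathbb R^d$ that are orthomonotone and Schur-concave. The class contains every symmetric orthomonotone density with convex level sets, and every mixture of these. For members supported on the unit cube and bounded by $B$, we give an exact rejection algorithm with at most $(2+d^{-1}\log B)\exp(Cd^{1/5})$ expected iterations, each of polynomial cost. A moment bound may replace the cube, and for log-concave members the value at the origin is all that is needed. The exponent $1/5$ is optimal: for $B\ge 2^d$ and large $d$, every generator for the class, even an adaptive and approximate one, needs $\exp(cd^{1/5})$ evaluations of the density in the worst case. As a consequence, the union of all convex bodies of volume one in $\mathbb R^d$ that are invariant under permutations and sign changes of the coordinates has volume $\exp(\Theta(d^{1/5}))$.

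Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

Additional Key Words and Phrases: Black-box generators, lower bounds, majorization, rejection method, symmetric convex bodies

## 1. INTRODUCTION

For $x\in[0,\infty)^d$, let $x_{[1]}\ge\dots\ge x_{[d]}$ be the ordered coordinates, and put
$$T_k(x)=x_{[1]}+\dots+x_{[k]},\qquad \|x\|=T_d(x).$$
We write $y\prec x$ if $T_k(y)\le T_k(x)$ for all $k$. This is weak majorization. Let $\mathcal F_d$ be the class of Borel densities $f$ on the orthant such that $f(y)\ge f(x)$ whenever $y\prec x$. Equivalently, $f$ is Schur-concave and is orthomonotone, that is, nonincreasing in each coordinate [Marshall et al. 2011, Ch. 3]. We determine how hard it is to generate a random vector from such a density when $f$ can only be evaluated at chosen points.

Devroye [1997] designed black-box generators for orthomonotone densities. They are exact, but their cost grows quickly with $d$. On the unit cube, with $f(0)=B$, his algorithm universal-1 takes $\sum_{i\le d}(\log B)^i/i!$ iterations, which is $(1-o(1))2^d$ when $B=2^d$. His algorithm for symmetric densities takes $d!$ iterations for the uniform law on the simplex $\|x\|\le1$. That article ends by asking for methods that work in higher dimensions, for a treatment of convex unimodal and log-concave densities, and for ways to use symmetry.

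The class $\mathcal F_d$ is where these three questions meet. It contains the following densities.

(A) $f=\psi\circ N$, where $\psi$ is nonincreasing and $N$ is a norm invariant under permutations and sign changes. This includes the Liouville and multivariate max densities with nonincreasing $\psi$, and Devroye's platymorphous density.

(B) Every symmetric orthomonotone density whose level sets $\{f\ge t\}$ are convex. In particular, it contains every symmetric orthomonotone log-concave density.

(C) Mixtures of members of $\mathcal F_d$, and normalized maxima, minima and products of members. Their level sets need not be convex.

We show that the cost of exact generation on this class is exponential in $d^{1/5}$, and that no method can lower the exponent. Densities on $\mathbb R^d$ that are invariant under sign changes are handled by attaching random signs to the output.

## 2. RELATED CLASSES AND EARLIER WORK

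On the line, monotone and log-concave densities have fast universal generators [Devroye 1984; 2026], and Chewi et al. [2022] found the cost of building rejection envelopes for several discrete shape classes. Multivariate black-box methods based on tables or cones [Leydold 1998; Hörmann et al. 2004] are intended for small $d$. Exponential lower bounds are known for deterministic integration of monotone functions [Hinrichs et al. 2011] and for sampling smooth densities without convexity [He and Zhang 2025]. Permutation invariance is known to help integration in certain smoothness spaces [Nuyens et al. 2016]. We know of no earlier subexponential generator for $\mathcal F_d$.

Log-concave densities can be sampled approximately in polynomial time by Markov chains [Lovász and Vempala 2007]. This does not conflict with our lower bound for general algorithms, which uses densities of type (C). For the log-concave subclass we prove optimality only among fixed rejection envelopes.

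The proofs draw on several known ideas. The best envelope for a class is its pointwise supremum, whose integral is the quantity studied by Shtarkov [1987]. Volumes of polytopes were approximated through independent exponential variables by Barvinok and Hartigan [2010]. Metric entropy was related to small-ball probabilities by Kuelbs and Li [1993]. Our random rounding is in the spirit of Maurey's method [Pisier 1981]. The exponent $1/5$ reflects the entropy of convex functions [Bronshtein 1976], as it does in log-concave density estimation [Kim and Samworth 2016].

## 3. OVERVIEW OF THE RESULTS

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Real arithmetic, elementary functions and uniform variates have unit cost.

**Table I. Side information for $f\in\mathcal F_d$ with $f(0)\le B$.** The parameters $r_1$ and $a$ are used in Section 5.

| Side information | $r_1$ | $a$ | Upper bound on $\Phi$ |
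|---|---|---|---|
| (i) support in $[0,1]^d$ | $d$ | $\infty$ | $2+d^{-1}\log B$ |
| (ii) $\mathrm E\lVert X\rVert^a\le\mu$ for some $a>0$ | $2e(2\mu)^{1/a}$ | $a$ | $4+2/a+\log^+(B^{1/d}\mu^{1/a}/d)$ |
| (iii) $f$ log-concave, $B=f(0)$ | $12dB^{-1/d}$ | $d$ | $6$ |

**THEOREM 1.** *There is an absolute constant $C_0$ with the following property. Let $f\in\mathcal F_d$ satisfy $f(0)\le B$ and one of the conditions of Table I. Then the algorithm of Section 5.2 returns a random vector with density $f$ after $\Phi\exp(C_0d^{1/5})$ iterations on average, with $\Phi$ bounded as in the table. Each iteration uses at most one evaluation of $f$ and time polynomial in $d$.*

Let $\mathcal F_d(B)$ consist of the members of $\mathcal F_d$ supported on $[0,1]^d$ with $f(0)\le B$. A generator may be randomized, may choose its evaluation points adaptively, and may compute without limit between evaluations. Let $Q(d,B)$ be the infimum, over exact generators for $\mathcal F_d(B)$, of the worst-case expected number of evaluations.

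**THEOREM 2.** *There is an absolute constant $B_0$ such that, for all $d\ge1$ and $B\ge\max(2^d,B_0)$,*
$$c\,(d^{1/5}+\log\log B)\le\log Q(d,B)\le C\,(d^{1/5}+\log\log B).$$
*The lower bound also holds for generators whose output is only within total variation distance $1/4$ of $f$. The upper bound also holds if the black box returns an unknown constant multiple of $f$.*

Call a convex body *1-symmetric* if it is invariant under permutations and sign changes of the coordinates.

**THEOREM 3.** *For $d\ge2$, the union of all 1-symmetric convex bodies of volume one in $\mathbb R^d$ has volume between $\exp(cd^{1/5})$ and $\exp(Cd^{1/5})$. Any measurable function that dominates pointwise all log-concave $f\in\mathcal F_d$ with $f(0)=1$ has integral at least $\exp(cd^{1/5})$.*

For comparison, enclosing these bodies in a cross-polytope gives the bound $e^d$. If only invariance under sign changes is required, the union has infinite volume.

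Section 4 constructs the dominating density, and Section 5 turns it into a generator. Section 6 gives the lower bounds, and Section 7 proves Theorem 3. Three longer proofs are placed in the appendices.

## 4. BASIC FAMILIES

### 4.1 Majorization Polytopes

Put
$$K(x)=\{y\in[0,\infty)^d:y\prec x\},\qquad V(x)=\operatorname{vol}K(x).$$
The set $K(x)$ is the convex hull of the points obtained from $x$ by permuting coordinates and replacing some of them by zero [Marshall et al. 2011, Ch. 4]. This justifies (A) and (B) above. Since $f\ge f(x)$ on $K(x)$,
$$f(x)V(x)\le1\qquad(f\in\mathcal F_d).\tag{1}$$
The polytope $K(x)$ contains the cube $[0,\|x\|/d]^d$ and lies in the simplex $\{\|y\|\le\|x\|\}$. Hence
$$(\|x\|/d)^d\le V(x)\le\|x\|^d/d!.\tag{2}$$

Define $\Omega_d=\operatorname{vol}\{x:V(x)\le1\}$. By (2), $\Omega_d\ge1$. Because $V$ is homogeneous of degree $d$, polar coordinates give, for $t>0$ and $\phi\ge0$,
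$$\operatorname{vol}\{V\le t\}=t\,\Omega_d,\qquad \int\frac{\phi(\|x\|)}{V(x)}\,dx=d\,\Omega_d\int_0^\infty\phi(r)\frac{dr}r.\tag{3}$$

### 4.2 Lorentz Densities

The *gaps* of $x$ are $u_i=x_{[i]}-x_{[i+1]}$, where $x_{[d+1]}=0$. The map from the ordered cone to the gaps has Jacobian one, and
$$T_k(x)=T_k[u]\stackrel{\rm def}{=}\sum_{i=1}^d\min(i,k)\,u_i .$$
We use the notation $T_k[u]$ for any real sequence $u$. For a positive sequence $\Lambda$, define
$$g_\Lambda(x)=\frac1{d!}\prod_{i=1}^d\Lambda_ie^{-\Lambda_iu_i}.$$
This is the symmetric density whose gaps are independent exponentials with rates $\Lambda_i$.

Let $\mathcal C$ be the cone of nonzero sequences $\Lambda_i=\sum_{k=1}^d\lambda_k\min(i,k)$ with all $\lambda_k\ge0$. These sequences are concave, and
$$\Lambda_i\le\Lambda_j\le(j/i)\Lambda_i\qquad(i\le j).\tag{4}$$
For $\Lambda\in\mathcal C$, the exponent $\sum_i\Lambda_iu_i=\sum_k\lambda_kT_k(x)$ is a Lorentz norm of $x$. The first lemma says that these densities nearly attain the bound (1). It is proved in Appendix A.

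**LEMMA 1.** *For every $x\ne0$, with gaps $u$, there is $\Lambda\in\mathcal C$ such that $\sum_i\Lambda_iu_i=d$ and*
$$1/V(x)\le\exp(Cd^{1/5})\,g_\Lambda(x).$$

### 4.3 The Tent Mixture

We now choose the rates at random. They are first drawn at the powers of two and then filled in by raising midpoints.

```
(algorithm tent)
D ← the least power of two that is ≥ d
for N = 1, 2, 4, ..., D: generate Γ[N] uniformly on {1, ..., 3d²}
for N = 2, 4, ..., D/2
  for n = N, N/2, ..., 2
    for b = N, N+n, ..., 2N−n
      generate ξ geometric on {0, 1, ...} with mean β = n^(5/2)/N²
      ξ ← min(ξ, D)
      η ← Γ[N] · 2^(−⌊(log₂ n)/2⌋)
      Γ[b+n/2] ← (Γ[b] + Γ[b+n])/2 + ηξ
generate i.i.d. standard exponentials E[1], ..., E[d]
Y[i] ← E[i]/Γ[i] + ... + E[d]/Γ[d] for 1 ≤ i ≤ d
return a uniform random permutation of Y
```

The algorithm takes time $O(d)$, and its output has density $q=\mathrm E\,g_\Gamma$.

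The value $q(y)$ can be computed in polynomial time. Every $\Gamma_i$ is a multiple of $D^{-2}$ and is at most $3d^2(1+D\log_2D)$, so only polynomially many rates occur. For an interval $[b,b+n]\subseteq[N,2N]$ of the construction, consider the conditional expectation of
$$\prod_{b<i<b+n,\ i\le d}\Gamma_ie^{-\Gamma_iu_i}$$
given $\Gamma_N,\Gamma_b,\Gamma_{b+n}$. It is obtained from the same quantities for the two halves by summing over $\xi$. We tabulate these quantities from short intervals to long ones, and then sum out $\Gamma_1,\Gamma_2,\Gamma_4,\dots$ in turn.

The next lemma is proved in Appendix B.

**LEMMA 2.** *If $\Lambda\in\mathcal C$ and $d\le\Lambda_i\le3d^2$ for all $i$, then $g_\Lambda\le\exp(Cd^{1/5})\,q$ everywhere.*

### 4.4 The Main Inequality

Suppose that $1/e\le\|y\|\le1$, and take $\Lambda$ from Lemma 1. Since $\|y\|=\sum_i iu_i$, (4) gives
$$\Lambda_d\|y\|/d\le\sum_i\Lambda_iu_i=d\le\Lambda_1\|y\|.$$
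Thus $d\le\Lambda_i\le ed^2$, and Lemma 2 applies. We conclude that, for an absolute constant $C_0$,
$$\frac1{V(y)}\le M_d\,q(y)\quad\text{for }1/e\le\|y\|\le1,\qquad M_d\stackrel{\rm def}{=}\exp(C_0d^{1/5}).\tag{5}$$
Integrating (5) and using (3), we also obtain
$$d\,\Omega_d\le M_d.\tag{6}$$

## 5. GENERAL REJECTION ALGORITHMS

### 5.1 Radial Bounds

Let $r_0=(d!/B)^{1/d}$. Take $r_1$ and $a$ from Table I, and replace $r_1$ by $r_0$ if it is smaller. Put
$$\phi(r)=\min\{(r/r_0)^d,\ 1,\ (r_1/r)^a\},\qquad \Phi=\int_0^\infty\phi(r)\frac{dr}r=\frac1d+\frac1a+\log\frac{r_1}{r_0}.$$
When $a=\infty$, we mean that $\phi(r)=0$ for $r>r_1$ and that the third term is absent for $r\le r_1$. The bounds on $\Phi$ in the table follow from $d!\ge(d/e)^d$.

**LEMMA 3.** *In each case of Table I, $f(x)V(x)\le\phi(\|x\|)$.*

*Proof.* The bound $1$ is (1). The bound $(\|x\|/r_0)^d$ follows from $f\le B$ and (2). It remains to treat $\|x\|>r_1$. In case (i), $f(x)=0$ there.

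In case (ii), the simplex $\{\|y\|\le\|x\|/(2e)\}$ has volume at most $2^{-d}(\|x\|/d)^d\le V(x)/2$. At least half of $K(x)$ therefore lies outside it, and
$$f(x)V(x)/2\le \mathrm P\{\|X\|>\|x\|/(2e)\}\le\mu\,(2e/\|x\|)^a.$$

In case (iii), rescale so that $f(0)=1$, and put $t=\|x\|/d>12$. By (1) and (2), $f(e,\dots,e)\le e^{-d}$. Since $(t,\dots,t)\prec x$, log-concavity gives $f(x)\le f(t,\dots,t)\le e^{-dt/e}$. Hence
$$f(x)V(x)\le(et\,e^{-t/e})^d\le(12/t)^d.\qquad\square$$

### 5.2 The Generator

```
(algorithm schur)
repeat
  generate Y by algorithm tent
  generate R with density φ(r)/(Φr) on (0, ∞)
  generate U uniform on [0, 1]
  X ← RY/‖Y‖
until 1/e ≤ ‖Y‖ ≤ 1 and U · M_d · φ(R) · q(Y) · ‖Y‖^d ≤ f(X) · R^d
return X
```

The density of $\log R$ consists of a flat piece and at most two exponential tails, so $R$ is generated in constant time by inversion.

*Proof of Theorem 1.* When $1/e\le\|Y\|\le1$, Lemma 3, homogeneity and (5) give
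$$f(X)R^d\le\phi(R)\|Y\|^d/V(Y)\le M_d\,\phi(R)\,q(Y)\|Y\|^d.$$
The conditional acceptance probability is therefore the ratio of the outer two expressions.

Write $Y=s\omega$ with $\|\omega\|=1$, so that Lebesgue measure is $s^{d-1}ds\,d\omega$. The triple $(s,\omega,R)$ has law
$$q(s\omega)s^d\,\frac{ds}s\,d\omega\cdot\frac{\phi(r)}{\Phi}\frac{dr}r.$$
Multiply by the acceptance probability and integrate over $1/e\le s\le1$. The result is
$$\frac{f(r\omega)\,r^{d-1}\,dr\,d\omega}{M_d\Phi}.$$
Thus an iteration succeeds with probability $1/(M_d\Phi)$, and the accepted vector has density $f$. $\square$

### 5.3 Unknown Normalization

Suppose that $f\in\mathcal F_d(B)$ and that the black box returns $\tilde f=\theta f$, with $\theta>0$ unknown. Here we count evaluations only. Let $h=\min(B,1/V)$ on the unit cube, and let $\rho=\int h$. Then $f\le h$. By (2) and (3),
$$1\le\rho\le(2+d^{-1}\log B)\,d\,\Omega_d.\tag{7}$$

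For $x$ in the cube with $V(x)\ge1/B$, put
$$P_x=\{y\in K(x):V(y)>V(x)/(2\Omega_d)\}.$$
By (3), this set has volume at least $V(x)/2$. Also $h\ge1/V(x)$ on it. Its probability under the density $h/\rho$ is therefore at least $1/(2\rho)$.

The sets $P_x$ are preimages of translated orthants under the map $y\mapsto(T_1(y),\dots,T_d(y),-V(y))$. Their Vapnik–Chervonenkis dimension is thus at most $d+1$. For a class of dimension $v$ and $\epsilon\le1/2$, some set of $O((v/\epsilon)\log(1/\epsilon))$ points meets every member of probability at least $\epsilon$ [Haussler and Welzl 1987; Blumer et al. 1989]. So there is a set $\mathcal N$ of $O(d\rho\log(2\rho))$ points, depending only on $d$ and $B$, that meets every $P_x$.

Evaluate $\tilde f$ on $\mathcal N$ and at the origin, and set
$$\bar\theta=\max\Big\{\tilde f(0)/B,\ 2\Omega_d\max_{y\in\mathcal N}\tilde f(y)V(y)\Big\}.$$
By (1), $\bar\theta\le2\Omega_d\theta$. We claim that $\tilde f\le\bar\theta h$. If $V(x)<1/B$, then $\tilde f(x)\le\tilde f(0)\le\bar\theta B$. Otherwise, any $y\in\mathcal N\cap P_x$ gives $\tilde f(x)V(x)\le2\Omega_d\tilde f(y)V(y)\le\bar\theta$.

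Rejection from $\bar\theta h$ is therefore exact and takes at most $2\Omega_d\rho$ further evaluations on average. With (6) and (7), this proves the upper bound of Theorem 2 in both models.

## 6. LOWER BOUNDS

### 6.1 Hiding a Set

We conceal most of the mass in a random member of a grid of sets. For $z\in\{0,\dots,J-1\}^k$, write $\|z\|=\sum_jz_j$, and let $z\vee z'$ denote the coordinatewise maximum.

**LEMMA 4.** *Let $A_z\subseteq[0,1]^d$, $z\in\{0,\dots,J-1\}^k$, be Borel sets that are closed downward under $\prec$ and satisfy $A_z\cap A_{z'}=A_{z\vee z'}$. Suppose that, for some $v_0>0$ and $\kappa\ge1$,*
$$v_0e^{-\|z\|}\le\operatorname{vol}A_z\le\kappa^kv_0e^{-\|z\|}\quad\text{for all }z,\qquad B\ge e^{Jk}/v_0.$$
*Then every generator with total variation error at most $1/4$ on $\mathcal F_d(B)$ has a worst-case expected number of evaluations of at least*
$$\frac1{16}\left(\frac J{e\log(4e\kappa J)}\right)^k-\frac14.$$

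*Proof.* Put $\epsilon=(\kappa J)^{-k}/4$ and
$$f_*=\frac\epsilon{v_0}\max_z e^{\|z\|}I_{A_z}.$$
Then $\int f_*\le1/4$. Choose $b_z$ so that $f_z=\max(f_*,b_zI_{A_z})$ has integral one. We have $b_z\le1/\operatorname{vol}A_z\le e^{\|z\|}/v_0$, so $f_z\in\mathcal F_d(B)$. The set $F_z=\{f_z\ne f_*\}$ has probability at least $3/4$ under $f_z$.

Fix $x\in A_0$, and let $\zeta$ be the largest index with $x\in A_\zeta$. If $x\in F_z$, then $z\le\zeta$ and $e^{\|z\|}>\epsilon e^{\|\zeta\|}$. Thus $\zeta-z$ is a nonnegative integer vector whose sum is at most $k\log(4\kappa J)$. By $\binom nk\le(en/k)^k$, there are at most $(e\log(4e\kappa J))^k$ such vectors. A point outside $A_0$ lies in no $F_z$. So every point lies in $F_z$ for at most a fraction
$$p=\big(e\log(4e\kappa J)/J\big)^k$$
of the indices $z$.

Suppose that a generator uses at most $Q$ evaluations on average on every $f_z$. On $f_z$, with probability at least $1/4$, it stops after at most $4Q$ evaluations and returns a point of $F_z$.

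Now run it with the same randomness on the answers of $f_*$, allowing at most $4Q$ evaluations. List its evaluation points and its output, if any. This list does not depend on $z$. The two runs agree until a point of $F_z$ is evaluated, so the list meets $F_z$ with probability at least $1/4$. Averaging over $z$ gives $(4Q+1)p\ge1/4$. $\square$

### 6.2 Dependence on the Bound $B$

Take $k=1$, $J=\lfloor\log B\rfloor$, $A_z=[0,e^{-z/d}]^d$ and $v_0=\kappa=1$. For large $B$ and every $d$, Lemma 4 shows that at least $c\log B/\log\log B$ evaluations are needed.

### 6.3 Dependence on the Dimension

The following lemma is proved in Appendix C.

**LEMMA 5.** *There is an absolute constant $C_1$ with the following property. For every integer $J\ge2$ and all $d\ge d_0(J)$, the hypotheses of Lemma 4 can be met with*
$$k=\lfloor(4J)^{-2/5}d^{1/5}\rfloor,\qquad\kappa=C_1J,\qquad B=2^d.$$

Fix $J$ so large that $J\ge e^2\log(4eC_1J^2)$. For large $d$ and $B\ge2^d$, Lemma 4 shows that at least $e^k/16-1/4\ge\exp(cd^{1/5})$ evaluations are needed. Take the larger of this bound and that of Section 6.2. For the finitely many remaining values of $d$, Section 6.2 suffices. This completes the proof of Theorem 2. $\square$

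## 7. THE UNION OF THE SYMMETRIC CONVEX BODIES

*Proof of Theorem 3.* For nonzero $x\ge0$, the smallest 1-symmetric convex body containing $x$ is obtained by reflecting $K(x)$ into all orthants. Its volume is $2^dV(x)$. Hence $x$ lies in such a body of volume one if and only if $V(x)\le2^{-d}$. By (3), the union has volume $2^d\cdot2^{-d}\Omega_d=\Omega_d$, and the upper bound is (6).

Rejection from $h=\min(B,1/V)$ is an exact generator for $\mathcal F_d(B)$. By (7), $Q(d,2^d)\le3d\,\Omega_d$. Section 6.3 now gives $\Omega_d\ge\exp(cd^{1/5})$ for large $d$. For every $d\ge2$ we have $\Omega_d>1$, because the cube and the cross-polytope of volume one differ. Decreasing $c$ covers the remaining dimensions.

Finally, if $0<V(x)\le1$, then the uniform density on $K(x/V(x)^{1/d})$ is log-concave, belongs to $\mathcal F_d$, and equals one at both $0$ and $x$. Any common envelope is therefore at least one on $\{V\le1\}$, and has integral at least $\Omega_d$. $\square$

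## SUMMARY AND FUTURE WORK

For Schur-concave orthomonotone densities on the cube with $B\ge\max(2^d,B_0)$, the logarithm of the cost of exact generation is of order $d^{1/5}+\log\log B$. Rejection from a fixed envelope attains this order, so adaptation can only improve the constant in the exponent.

The constants in our proofs are large, and the polynomial cost of evaluating $q$ has not been optimized. We make no claim about running times in small dimensions. We also do not know whether $d^{-1/5}\log\Omega_d$ converges, or what the true cost is when $\log B$ is much smaller than $d$. Schur-concave densities that are not orthomonotone, such as those on a simplex, are a natural next case.

## APPENDIX A. Proof of Lemma 1

For a nonempty set $\mathcal I\subseteq\{1,\dots,d\}$, let
$$W_{\mathcal I}(t)=\operatorname{vol}\{u\in[0,\infty)^d:T_k[u]\le t_k\text{ for all }k\in\mathcal I\}.$$
This function is nondecreasing. By the Brunn–Minkowski inequality, its logarithm is concave. When $\mathcal I$ contains all indices we write $W$, so that $V(x)=d!\,W(T[u])$.

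Let $H$ denote Shannon entropy. Comparison with a two-sided geometric law shows that an integer random variable $\alpha$ satisfies
$$H(\alpha)\le3+\log(1+\mathrm E|\alpha|).\tag{8}$$

**LEMMA 6.** *Let $X_1,\dots,X_d$ be independent exponentials with means $m_i'$. Let $Z$ be a discrete function of $X$ with finite entropy. Let $G$ be an integrable function of $Z$ such that $T_k[X]\le G_k$ for all $k\in\mathcal I$. Then*
$$\log W_{\mathcal I}(\mathrm EG)\ge d+\sum_i\log m_i'-H(Z).$$

*Proof.* Let $\varphi$ be the density of $X$. If $p_z=\mathrm P\{Z=z\}>0$, then
$$\mathrm E\{1/\varphi(X)\mid Z=z\}=\operatorname{vol}\{Z=z\}/p_z\le W_{\mathcal I}(G(z))/p_z.$$
Two applications of Jensen's inequality give
$$d+\sum_i\log m_i'=\mathrm E\log\frac1{\varphi(X)}\le H(Z)+\mathrm E\log W_{\mathcal I}(G)\le H(Z)+\log W_{\mathcal I}(\mathrm EG).\qquad\square$$

*Choice of the rates.* Fix $x\ne0$, with gaps $u$. On $\mathcal C$, (4) gives
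$$\log g_\Lambda(x)\le d\log\Lambda_d-\Lambda_d\|x\|/d.$$
So $g_\Lambda(x)$ attains its maximum over $\mathcal C$ at some $\Lambda$. Put $m_i=1/\Lambda_i$.

Differentiating along multiples of $\Lambda$ gives $\sum_i\Lambda_iu_i=d$. Differentiating in the direction $(\min(i,k))_i$ gives $T_k[m]\le T_k[u]$. Thus $V(x)\ge d!\,W(T[m])$, while $g_\Lambda(x)=1/(d!\,e^d\prod_im_i)$. It suffices to prove that
$$\log W(T[m])\ge d+\sum_i\log m_i-Cd^{1/5}.\tag{9}$$

*Creating slack.* Let $X_i$ be independent exponentials with means $m_i'=m_i(1-\tfrac12i^{-4/5})$. Then
$$\sum_i\log m_i'\ge\sum_i\log m_i-5d^{1/5}.\tag{10}$$
By (4), $m_i$ is nonincreasing and $im_i$ is nondecreasing. So for $N\le k\le d$,
$$T_k[m]-\mathrm ET_k[X]\ge\tfrac12m_k\sum_{i\le k}i^{1/5}\ge\tfrac5{12}m_kk^{6/5}\ge\tfrac5{12}m_NN^{6/5}.\tag{11}$$
We construct an upper bound for the curve $T[X]$ that has small entropy and whose mean fits into this slack.

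*The code.* Put $\tilde X_i=X_i-\mathrm EX_i$ for $i\le d$, and $\tilde X_i=0$ for $i>d$. Let
$$S_k=T_k[\tilde X],\qquad S_k'=S_{k+1}-S_k=\sum_{i>k}\tilde X_i.$$
For each power of two $N\le d$, we treat the indices $N\le k\le\min(2N-1,d)$. Set
$$n=\lceil N^{4/5}/9\rceil,\qquad\eta=m_NN^{6/5}/27,$$
and cut these indices into blocks beginning at $b=N,N+n,\dots$. Define
$$\Delta_b=\max_{b\le l<b+n}|S_l'-S_b'|.$$
The variables $\tilde X_i$ with $i\ge N$ have standard deviation at most $m_N$. Doob's inequality therefore gives
$$n\,\mathrm E\Delta_b\le2n\sqrt{n-1}\,m_N\le4(n-1)^{3/2}m_N\le4\eta.$$
Moreover,
$$|S_k-S_b-(k-b)S_b'|\le n\Delta_b\qquad(b\le k\le b+n).\tag{12}$$

For each block, record the three integers
$$\alpha_b=\lceil S_b/\eta\rceil,\qquad\alpha_b'=\lceil nS_b'/\eta\rceil,\qquad\alpha_b''=\lceil n\Delta_b/\eta\rceil.$$
Let $Z$ be the list of all these integers. For $k$ in the block beginning at $b$, set
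$$G_k=\mathrm ET_k[X]+\eta\Big(\alpha_b+\frac{k-b}n\alpha_b'+\alpha_b''\Big).$$
By (12), $0\le G_k-T_k[X]\le3\eta+2n\Delta_b$. Hence $\mathrm EG_k\le\mathrm ET_k[X]+11\eta$. Since $11/27<5/12$, (11) gives $\mathrm EG_k\le T_k[m]$.

*Its entropy.* We have $\mathrm E\alpha_b''\le5$. For consecutive blocks belonging to the same $N$,
$$\mathrm E|\alpha_{b+n}-\alpha_b-\alpha_b'|\le6,\qquad \mathrm E|\alpha_{b+n}'-\alpha_b'|\le1+n^{3/2}m_N/\eta\le1+10^{3/2}.$$
For the first block, $m_1\le Nm_N$ shows that $\mathrm E|\alpha_N|$ and $\mathrm E|\alpha_N'|$ are at most $1+27d^2$.

There are at most $9N^{1/5}+1$ blocks for each $N$. Apply (8) to the differences above, to the $\alpha_b''$, and to the two initial values. Together these determine $Z$, so
$$H(Z)\le C\sum_N\big(N^{1/5}+\log(2d)\big)\le Cd^{1/5}.$$
Lemma 6 and (10) now give (9). $\square$

## APPENDIX B. Proof of Lemma 2

An *outcome* $\omega$ of algorithm tent consists of the anchors $\Gamma_1,\Gamma_2,\Gamma_4,\dots,\Gamma_D$ and the integers $\xi_I$, one for each interval $I=[b,b+n]$ that the algorithm visits. Let $\pi(\omega)$ be its probability. For any auxiliary random outcome $\omega$ with $\pi(\omega)>0$, and with rates $\Gamma$,
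$$q(x)\ge\mathrm E\{\pi(\omega)g_\Gamma(x)\}\ge\exp\big(\mathrm E\log\pi(\omega)+\mathrm E\log g_\Gamma(x)\big).\tag{13}$$
We choose the auxiliary outcome so that $\mathrm E\Gamma_i=\Lambda_i$ for every $i$. The terms $\Gamma_iu_i$ in $\log g_\Gamma(x)$ then have exactly the required mean, whatever $x$ is.

*Rounding.* Extend $\Lambda_i=\sum_k\lambda_k\min(i,k)$ to $i\le D$. For $I=[b,b+n]\subseteq[N,2N]$, put
$$c_I=\Lambda_{b+n/2}-\tfrac12(\Lambda_b+\Lambda_{b+n}).$$
Then $0\le c_I\le\frac n4\sum_{b<k<b+n}\lambda_k$. Since $\sum_{k\ge N}\lambda_k\le\Lambda_N/N$, the $N/n$ intervals with given $N$ and $n$ satisfy
$$\sum_Ic_I\le\frac{n\Lambda_N}{4N}.\tag{14}$$

To round $t\ge0$ at random means to take $\lfloor t+U\rfloor$ with a fresh uniform $U$. The result has mean $t$ and variance at most $\min(t,1/4)$.

First round each $\Lambda_N$ to obtain the anchor $\Gamma_N\in\{1,\dots,3d^2\}$. It lies between $\Lambda_N/2$ and $2\Lambda_N$. The step $\eta_I$ used by the algorithm therefore satisfies
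$$\frac{\Lambda_N}{2\sqrt n}\le\eta_I\le\frac{3\Lambda_N}{\sqrt n}.$$
Next round $\nu_I=c_I/\eta_I$ to obtain $\xi_I$. With $\beta=n^{5/2}/N^2$, (14) gives
$$\sum_I\nu_I\le n^{3/2}/N=\beta N/n.\tag{15}$$
In particular $\xi_I\le D$, so the outcome has positive probability.

On $[N,2N]$, the sequence $\Gamma$ is the linear interpolant of its two anchors plus $\sum_I\eta_I\xi_I\tau_I$, where $\tau_I$ is the tent of height one over $I$. The sequence $\Lambda$ has the same expansion, with its own end values and with coefficients $c_I$. Given the anchors, the products $\eta_I\xi_I$ are independent with means $c_I$. Hence $\mathrm E\Gamma_i=\Lambda_i$.

*Loss in the density.* All tents are nonnegative, so $\Gamma_i\ge\Lambda_N/2\ge\Lambda_i/4$ on $[N,2N]$. For $t\ge1/4$ we have $\log t\ge t-1-4(t-1)^2$. It follows that
$$\mathrm E\log g_\Gamma(x)\ge\log g_\Lambda(x)-4\sum_{i\le d}\frac{\operatorname{Var}\Gamma_i}{\Lambda_i^2}.$$
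The anchors contribute at most $d/(4d^2)$ to the last sum. A tent over $I$ is nonzero at fewer than $n$ indices, so it contributes at most $9\,\mathrm E\min(\nu_I,1)$. By (15),
$$\sum_{i\le d}\frac{\operatorname{Var}\Gamma_i}{\Lambda_i^2}\le1+9\sum_{N,n}\frac Nn\min(\beta,1).\tag{16}$$

*Cost of the outcome.* Under $\pi$, the probability that $\xi_I=l\le D$ is at least $(1+\beta)^{-1}(1+1/\beta)^{-l}$. By (15),
$$-\mathrm E\log\pi(\omega)\le(1+\log_2D)\log(3d^2)+\sum_{N,n}\frac Nn\Big(\log(1+\beta)+\beta\log(1+1/\beta)\Big).\tag{17}$$

Both $\min(\beta,1)$ and the bracket in (17) are at most $C\min(\beta^{4/5},\beta^{1/5})$. Write $n=sN^{4/5}$, so that $\beta=s^{5/2}$ and $N/n=N^{1/5}/s$. Each term of the sums in (16) and (17) is then at most
$$CN^{1/5}\min(s,s^{-1/2}).$$
Both $s$ and $N$ run through geometric progressions with ratio two, so the sums are at most $Cd^{1/5}$. Substitution in (13) proves the lemma. $\square$

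## APPENDIX C. Proof of Lemma 5

Throughout, $d$ is large in terms of $J$, and $C$ does not depend on $J$. Take $k$ as in the lemma, and put
$$n=\Big\lfloor\frac d{k+1}\Big\rfloor,\qquad\lambda=\frac J{n^{3/2}},\qquad\Lambda_i=1+\lambda\sum_{j=1}^k\min(i,jn),\qquad m_i=\frac1{\Lambda_i}.$$
Since $\lambda k^2n=Jk^2/\sqrt n\to1/4$, we have $1\le\Lambda_i\le3/2$. Note that, for every sequence $u$,
$$\sum_i\Lambda_iu_i=T_1[u]+\lambda\sum_{j=1}^kT_{jn}[u].\tag{18}$$

For $z\in\{0,\dots,J-1\}^k$, let $A_z$ be the set of $x\ge0$ such that
$$T_1(x)\le T_1[m]+1,\qquad\lambda T_{jn}(x)\le\lambda T_{jn}[m]+1-z_j\quad(1\le j\le k).$$
These sets lie in $[0,d+1]^d$, are closed downward under $\prec$, and satisfy $A_z\cap A_{z'}=A_{z\vee z'}$. Put $v=d!\,e^d\prod_im_i$.

*Upper bound.* By (18), the gaps of a point of $A_z$ satisfy $\sum_i\Lambda_iu_i\le d+1+k-\|z\|$. Integrating $g_\Lambda$ over $A_z$ gives
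$$\operatorname{vol}A_z\le v\,e^{1+k-\|z\|}.\tag{19}$$

*Lower bound.* Define a function on the real line by
$$\psi(t)=-\frac{z_j}\lambda\cos^2\frac{\pi(t-jn)}n\qquad(|t-jn|\le n/2,\ 1\le j\le k),$$
and by $\psi=0$ elsewhere. It is continuously differentiable, and $|\psi''|\le20J/(\lambda n^2)=20/\sqrt n$ almost everywhere. It vanishes at $0,1,d,d+1$.

Put $\delta_i=2\psi(i)-\psi(i-1)-\psi(i+1)$. Summation by parts gives $T_l[\delta]=\psi(l)$ for $1\le l\le d$. By (18), $\sum_i\Lambda_i\delta_i=-\|z\|$. Also $|\Lambda_i\delta_i|\le30/\sqrt n\le1/2$.

Let $X_i$ be independent exponentials with means $m_i'=m_i+\delta_i\le3/2$. From $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we obtain
$$\sum_i\log m_i'\ge\sum_i\log m_i-\|z\|-900\,d/n\ge\sum_i\log m_i-\|z\|-Ck.\tag{20}$$

With $\tilde X=X-\mathrm EX$, define
$$Z_0=\lceil T_1[\tilde X]\rceil,\qquad Z_j=\lceil\lambda T_{jn}[\tilde X]\rceil\quad(1\le j\le k),$$
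and put $G_1=T_1[m']+Z_0$ and $G_{jn}=T_{jn}[m']+Z_j/\lambda$. These dominate $T_1[X]$ and $T_{jn}[X]$. Furthermore,
$$\mathrm EG_1\le T_1[m]+1,\qquad\lambda\,\mathrm EG_{jn}\le\lambda T_{jn}[m]+1-z_j.$$
Hence $\operatorname{vol}A_z\ge d!\,W_{\mathcal I}(\mathrm EG)$ for $\mathcal I=\{1,n,2n,\dots,kn\}$.

It remains to bound $H(Z)$. The variables $Z_0,Z_1,Z_2$ have absolute means at most $1+2d^2$. For $2\le j<k$,
$$T_{(j+1)n}[\tilde X]-2T_{jn}[\tilde X]+T_{(j-1)n}[\tilde X]=-\sum_i(n-|i-jn|)_+\tilde X_i.$$
The right side has standard deviation at most $3n^{3/2}$. Therefore $\mathrm E|Z_{j+1}-2Z_j+Z_{j-1}|\le2+3J$. By (8),
$$H(Z)\le k\log(CJ)+C\log d.$$
The last term is at most $k$ for large $d$. Lemma 6 and (20) now give, for an absolute constant $C_2\ge1$,
$$\operatorname{vol}A_z\ge v\,(C_2J)^{-k}e^{-\|z\|}.\tag{21}$$

*Rescaling.* Shrink all the sets by the factor $d+1$. By (19) and (21), the volume conditions of Lemma 4 hold with
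$$v_0=v\,(C_2J)^{-k}(d+1)^{-d},\qquad\kappa=e^2C_2J.$$
Since $v\ge(2d/3)^d$ and $k\le d^{1/5}$,
$$e^{Jk}/v_0\le e\,(3/2)^d\,(C_2Je^J)^k\le2^d$$
for large $d$. This proves the lemma with $C_1=e^2C_2$. $\square$
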